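# Mining Hierarchies of Discrete Patterns via Directed Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary data are often summarized by recursive bisection, with a rank-one pattern at each node of the resulting tree. Error bounds are known for one pattern and for any fixed number of patterns, but they do not extend to the tree. We study the problem of choosing the tree and all of its patterns together. A matrix has *width* at most $r$ if its rows and columns can be bisected recursively so that every part interacts with the rest in rank at most $r$ over GF(2). This is the rank-width of its bipartite graph.

Let $n$ be the total number of rows and columns. We give a randomized polynomial-time algorithm that returns a matrix of width at most one whose expected number of mismatches is $O(\log^{5/2}n)$ times the optimum. For every $r$, a second randomized algorithm runs in time $2^{O(r^2)}n^{O(r)}$ and returns a matrix of width at most $6r$. Its expected error is $O(r^6\log^2 n)$ times that of the best matrix of width at most $r$. Both results also hold for general graphs, where the first is an approximation algorithm for distance-hereditary editing.

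**Keywords:** Binary matrix factorization, rank-one, hierarchy, rank-width, minimum cut, approximation algorithm

## 1. INTRODUCTION

A discrete pattern in a binary matrix is a set of data points together with a set of attributes that they share. It is written as the outer product of two binary vectors. One pattern rarely describes a data set. Taxonomies and nested presence-absence tables, for example, contain many patterns at different scales, and are naturally summarized by a tree.

PROXIMUS [15] builds such a tree by recursive bisection, computing a rank-one approximation at each node. Shen, Ji, and Ye [20] showed that one minimum cut solves the rank-one problem within a factor of two, and they used this algorithm to build hierarchies of gene expression images. The rank-one problem has since been proved NP-hard [10, 13], and approximation schemes are known for every fixed rank [4, 12]. These guarantees do not cover a tree whose number of patterns grows with the input.

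A guarantee for the tree needs an objective, since an unrestricted tree with one leaf per row has no error. We bisect rows and columns together, whereas PROXIMUS bisects only rows, and we limit the rank with which each part interacts with the rest.

Let $A\in\{0,1\}^{m_1\times m_2}$, and let $V$ be the set of its $n=m_1+m_2$ rows and columns. The *graph* of $A$ is the symmetric $V\times V$ matrix

$$G=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

A *hierarchy* is a rooted binary tree with leaf set $V$. Each node is identified with the set $X$ of leaves below it. The *width* of $G$ on a hierarchy is the largest rank over GF(2) of a block $G[X,V\setminus X]$. The width of $G$, and of $A$, is the minimum over all hierarchies. This is the rank-width of Oum and Seymour [17]. Our problem is

$$\mathrm{OPT}_r=\min\left\{\|A-B\|_F^2 : B\in\{0,1\}^{m_1\times m_2}\text{ has width at most } r\right\}. \tag{1}$$

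A matrix of width $r$ is the sum modulo two of at most $r$ patterns per node. For $r=1$ these patterns cover disjoint entries, so the choice of arithmetic does not matter. Width never exceeds rank, and it can be much smaller: the identity matrix and the triangular all-one matrix have width one. The graphs of width at most one are the distance-hereditary graphs [16].

For noise-free data, a hierarchy of width at most $3r+1$ can be found in polynomial time for fixed $r$ [17]. For noisy data, the closest result is that of Bansal, Reichman, and Umboh [6] on treewidth. They reach treewidth $O(k\log k)$ by deleting $O(\log n\log\log n)$ times as many edges as are needed for treewidth $k$. Bounded treewidth, however, excludes large square patterns. Polylogarithmic approximations are also known for making a graph distance-hereditary by deleting whole vertices [2]. For real matrices, Amsel et al. [3] obtain near-optimal hierarchical approximations in the Frobenius norm when the tree is given. To our knowledge, no nontrivial approximation ratio was known for (1), even for $r=1$.

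There are two obstacles. First, a bisection and the patterns that cross it must be found together. Second, a recursion that works on its own approximations can multiply the error by a constant at each level, which gives a polynomial ratio. Our contributions are as follows.

- In Section 2, we show that fixing a few rows and columns turns the search for a bisection and its patterns into a directed cut problem.
- In Section 3, we give a randomized polynomial-time algorithm for $r=1$ that returns width at most one with expected error $O(\log^{5/2}n)\,\mathrm{OPT}_1$. Each side of a bisection sees the other side through one randomly chosen row or column of the data. This keeps errors from multiplying. We also note that the problem is NP-hard.
- In Section 4, we treat every $r$ at the price of a larger width. In time $2^{O(r^2)}n^{O(r)}$ we obtain width at most $6r$ with expected error $O(r^6\log^2 n)\,\mathrm{OPT}_r$.

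## 2. REFORMULATION AS A DIRECTED CUT PROBLEM

### 2.1 Notation and Statement

A *graph* is a symmetric binary matrix with zero diagonal. We write $H[X,Y]$ for a block and $H[X]$ for an induced subgraph. All linear algebra is over GF(2), and $r\ge1$.

We treat two settings at once. In the *matrix setting*, each index has one of two kinds, row or column. A graph or block is then *admissible* if it vanishes on all pairs of the same kind. In the *graph setting*, $G$ is any graph on a set $V$ of $n$ indices, and everything is admissible. In both settings, $\mathrm{OPT}_r$ is the least number of unordered pairs on which $G$ differs from an admissible graph of width at most $r$.

Indices carry integer weights $w_u\in\{1,\dots,n\}$, which are initially one. We identify a binary vector with its support, and $w(X)$ is the total weight of $X$. The distance between two blocks is

$$d(M,M')=\sum_{u,v}w_uw_v\,[M_{uv}\ne M'_{uv}].$$

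For two graphs the sum runs over unordered pairs.

We use two elementary facts. Passing to an induced subgraph does not increase the width. Also, a hierarchy with at least two leaves can be re-rooted, without changing its cuts, so that any chosen leaf is a child of the root.

A cut $(X_1,X_2)$ of a digraph on $U$ is *$c$-balanced* if both sides have at least $c|U|$ vertices. Its capacity is the total capacity of the arcs from $X_1$ to $X_2$. We need the following published result.

**Directed balanced separators [1].** *There are a constant $\beta>0$ and a randomized polynomial-time algorithm with the following property. Given a capacitated digraph on at most $n$ vertices, it finds with constant probability a $\beta$-balanced cut whose capacity is $O(\sqrt{\log n})$ times the least capacity of a $1/3$-balanced cut.*

We take $\beta\le1/6$. Our capacities are polynomially bounded integers. We may therefore assume that the cut is always $\beta$-balanced and that its *expected* capacity is at most $\alpha=O(\sqrt{\log n})$ times the optimum. To see this, first suppose that the optimum is zero. Then every strong component of the positive arcs has at most $2|U|/3$ vertices, so some suffix of a topological order of the components gives a $1/6$-balanced cut of capacity zero. Otherwise the optimum is at least one, and we keep the best balanced cut among $O(\log n)$ runs and one arbitrary bisection.

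Both of our algorithms are built on the next theorem. The graph $D$ in its statement is not known to the algorithm.

**THEOREM 1.** *Let $H$ and $D$ be admissible graphs on a weighted set $U$, where $2\le|U|\le n$ and $D$ has width at most $r$. From $H$ one can compute, in time $2^{O(r^2)}n^{O(r)}$, a partition $(X_1,X_2)$ of $U$ and an admissible $X_1\times X_2$ block $L$ of rank at most $r$. With $\delta=d(H[X_1,X_2],L)$, either of the following guarantees can be requested.*

*(a) Size cut: both sides have at least $\beta|U|$ elements, and $\mathbb E\,\delta\le\alpha(r+1)^2d(H,D)$.*

*(b) Marker cut: for a given $Z\subseteq U$ with $2\le|Z|\le6r$, each side contains at most $2|Z|/3$ elements of $Z$, and $\delta\le(r+1)^2d(H,D)$.*

### 2.2 Random Bases

The next two lemmas are weighted forms of column selection for the Hamming distance [7, 10]. The proof uses the exchange argument of volume sampling [11].

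Let $J$ be a column basis of a block $M$. There is a unique matrix $T_J$ with $M=M[\cdot,J]\,T_J$, and it has the same row space as $M$. The *load* of $j\in J$ is

$$\ell_J(j)=\sum_{v:\,T_J(j,v)\ne0}w_v,$$

and $\ell_J(j)=0$ for $j\notin J$. A *random basis* is drawn with probability $\pi(J)$ proportional to $\prod_{j\in J}w_j$. A zero block has the empty basis.

In the matrix setting, the two kinds of columns of an admissible block have disjoint supports. Hence $T_J$ links only indices of the same kind, and multiplication by $T_J$ preserves admissibility.

**LEMMA 2.** *If $M$ has rank at most $r$, a random basis satisfies $\mathbb E\,\ell_J(j)\le r\,w_j$ for every column $j$.*

PROOF. Fix $j$. For $J\ni j$, we have $T_J(j,v)\neq0$ exactly when $J'=(J\setminus\{j\})\cup\{v\}$ is a basis. In that case $v\in J'$ and $\pi(J)w_v=\pi(J')w_j$. The pair $(J',v)$ determines $J$. Therefore

$$\mathbb E\,\ell_J(j)\le w_j\sum_{J'}\pi(J')\,|J'|\le r\,w_j.\qquad\square$$

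**LEMMA 3.** *Let $M$ and $M'$ be blocks on the same indices, where $M$ has rank at most $r$. For some column basis $J$ of $M$, the block $M''=M'[\cdot,J]\,T_J$ satisfies*

$$d(M'',M)\le r\,d(M',M).$$

*The columns of $M''$ lie in the column space of $M'[\cdot,J]$, and its rows lie in the row space of $M$.*

PROOF. Since $M''-M=(M'-M)[\cdot,J]\,T_J$, we have

$$d(M'',M)\le\sum_j\ell_J(j)\sum_u w_u\,[M'_{uj}\ne M_{uj}].$$

For a random basis, the expectation of the right side is at most $r\,d(M',M)$ by Lemma 2. The last assertion follows from the form of $M''$. □

### 2.3 The Network

The construction combines skeleton approximation [14] with Cunningham's method [9] for finding an exact rank-one cut from one edge that crosses it.

PROOF OF **Theorem 1**. Enumerate all sets $I,J\subseteq U$ of size at most $r$ and all admissible $N\in\{0,1\}^{J\times I}$. For each triple, form the $U\times U$ matrix

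$$\Lambda=H[U,J]\;N\;H[I,U].$$

It is admissible and has rank at most $r$, although it need not be symmetric. Build a digraph on $U$ with an arc $u\to v$ of capacity $w_uw_v$ whenever $u\ne v$ and $\Lambda_{uv}\ne H_{uv}$. The capacity of any cut $(X_1,X_2)$ is then exactly the error $\delta$ of the block $L=\Lambda[X_1,X_2]$.

We show that one of these digraphs has a cheap balanced cut. Let $Q=U$ in case (a) and $Q=Z$ in case (b). Take a hierarchy on which $D$ has width at most $r$. Descend from the root, always entering a child with at least half of the current elements of $Q$. Stop at the first node $X$ with $|X\cap Q|\le2|Q|/3$. Then $|X\cap Q|\ge|Q|/3$.

Put $Y=U\setminus X$ and $e=d(H,D)$. Apply Lemma 3 with $M=D[X,Y]$ and $M'=H[X,Y]$. By the triangle inequality, this gives a block $F$ with

$$d(F,H[X,Y])\le(r+1)e,$$

whose columns lie in the column space of $H[X,J]$ for some $J$ with $|J|\le r$.

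Next apply the transposed lemma with $M=F$ and $M'=H[X,Y]$. This gives a block $F'=T\,H[I,Y]$ with $|I|\le r$ and

$$d(F',H[X,Y])\le(r+1)^2e.$$

Here $T$ has the same column space as $F$, so $T=H[X,J]N$ for some $N$.

In the matrix setting, the same-kind entries of $N$ affect only the same-kind entries of $\Lambda$, where $H$ is zero. Setting them to zero makes $N$ admissible and does not increase the error. Thus the cut $(X,Y)$ has capacity at most $(r+1)^2e$ in one of the digraphs.

For (a), run the separator algorithm on every digraph. For (b), try every ordered partition of $Z$ into two parts of size at most $2|Z|/3$. Contract the parts to a source and a sink, and compute a minimum $s$-$t$ cut in every digraph. In both cases, return the cheapest cut found. □

## 3. ERROR-BOUNDED APPROXIMATIONS OF WIDTH ONE

This section establishes the following bound for an entire hierarchy of rank-one patterns.

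**THEOREM 4.** *In both settings, a randomized polynomial-time algorithm returns an admissible graph $B$ and a hierarchy on which $B$ has width at most one, such that*

$$\mathbb E\,d(G,B)=O(\log^{5/2}n)\cdot\mathrm{OPT}_1.$$

### 3.1 Approximation Algorithm

Put $h=2\lceil(2/\beta)\ln n\rceil+1$. This number will bound the depth of the recursion. The algorithm compares candidates by a cost that charges more for inserting a one than for deleting it:

$$c(H,B)=\sum w_uw_v\big([H_{uv}=1,\,B_{uv}=0]+h\,[H_{uv}=0,\,B_{uv}=1]\big).$$

The sum has the same range as in the definition of $d$. The cost satisfies $d\le c\le h\,d$ and $c(H,B)\le c(H,H')+c(H',B)$. For vectors, we write $c(x,x')=w(x\setminus x')+h\,w(x'\setminus x)$.

A subproblem is a weighted graph on a subset of $V$. Some of its indices are *markers*, which stand for parts of the data that have been split off. All other indices are *ordinary* and have weight one. The first call is on $G$, with no markers.

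---

**Algorithm 1: Approximation of width one**

**Data:** an admissible weighted graph $H$ on $U\subseteq V$, with a set $Z$ of at most four markers

**Result:** an admissible graph on $U$ of width at most one

1. If $|U|\le2/\beta$, return an admissible graph $B$ of width at most one that minimizes $c(H,B)$, found by enumeration.
2. Run the following *trial* for every admissible graph $H'$ that agrees with $H$ except possibly on pairs of markers.
   - (a) Apply Theorem 1 to $H'$ with $r=1$. Request a marker cut if $|Z|=4$, and a size cut otherwise.
   - (b) If $L=0$, put $H_i=H'[X_i]$ for $i=1,2$.
   - (c) If $L=xy^T\ne0$, draw $a\in x$ and $b\in y$ with probabilities proportional to their weights. Put $H_1=H'[X_1\cup\{b\}]$, where $b$ is a marker of weight $w(y)$. Put $H_2=H'[X_2\cup\{a\}]$, where $a$ is a marker of weight $w(x)$. The indices of $X_i$ keep their weights and status in $H_i$.
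   - (d) Solve $H_1$ and $H_2$ recursively, obtaining $B_1$ and $B_2$.
   - (e) Form the candidate with $B[X_i]=B_i[X_i]$ and $B[X_1,X_2]=0$. If $L\ne0$, also form the candidate whose cross block is $x'y'^T$, where $x'=B_1[X_1,b]$ and $y'=B_2[X_2,a]$.
3. Return a candidate that minimizes $c(H,B)$ over all trials.

---

### 3.2 Feasibility and Running Time

**LEMMA 5.** *Every path in the recursion has at most $h$ calls. Algorithm 1 runs in polynomial time and returns an admissible graph of width at most one, together with a hierarchy attaining this bound.*

PROOF. A size cut is made with at most three markers, so each child has at most four. A marker cut divides four markers into two pairs, so each child has at most three. Hence every marker cut directly follows a size cut.

After a size cut, a child has at most $(1-\beta)|U|+1\le(1-\beta/2)|U|$ indices. A marker cut does not increase the number of indices. A path therefore contains at most $(2/\beta)\ln n$ size cuts, and at most $h$ calls.

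There are at most $2^6$ trials per call, so the number of calls is at most $128^h=n^{O(1)}$. The total weight of a child is at most that of its parent, so all weights remain at most $n$.

For the width, suppose first that $L\ne0$. Re-root the hierarchy of $B_1$ so that its root has children $X_1$ and $\{b\}$. Do the same for $B_2$ and $\{a\}$. Then join the subtrees on $X_1$ and $X_2$ under a new root.

Consider a node $X\subseteq X_1$. In either candidate, each column of $B[X,X_2]$ is zero or equals $B_1[X,b]$. The rank at $X$ is therefore no larger than it was in $B_1$. The same holds inside $X_2$. If $L=0$, we simply join the two hierarchies.

In the matrix setting, $a$ and $b$ have different kinds because $L$ is admissible. By induction, $x'$ contains only indices of the kind opposite to $b$, and $y'$ only indices of the kind opposite to $a$. Hence $x'y'^T$ is admissible. □

### 3.3 Analysis of Solution Quality

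The two recursive calls change the two factors of a pattern separately. If both factors grow, their product contains errors for which neither call has paid. The asymmetric cost makes this loss small.

**LEMMA 6.** *Let $x,x'$ be binary vectors on $X_1$, and let $y,y'$ be binary vectors on $X_2$, with $x,y\ne0$. Then*

$$\min\{c(xy^T,x'y'^T),\;c(xy^T,0)\}\le\Big(1+\frac1h\Big)\big(w(y)\,c(x,x')+w(x)\,c(y,y')\big).$$

PROOF. Define

$$W=w(x)w(y),\qquad p=w(x'\setminus x)\,w(y),\qquad q=w(x)\,w(y'\setminus y),$$

$$s=w(x\setminus x')\,w(y)+w(x)\,w(y\setminus y').$$

The right side of the claim is $(1+1/h)(s+hp+hq)$.

If $hq\ge W$, the zero block costs $W\le hq$. Otherwise, consider replacing $xy^T$ by $x'y'^T$. The deleted ones have weight at most $s$. The inserted ones have weight at most

$$p+q+\frac{pq}{W}\le\Big(1+\frac1h\Big)p+q.\qquad\square$$

Fix an optimal solution $D$ on $V$. Every subproblem is indexed by a subset $U$ of $V$, so it can be compared with $D[U]$, which has width at most one.

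**DEFINITION 1.** *For a call on $(H,Z)$, define*

$$\Phi=\sum_{u\in U\setminus Z}\ \sum_{v\in U}w_v\,[H_{uv}\ne D_{uv}],\qquad \Theta=d(H[Z],D[Z]).$$

*The* correct trial *is the one with $H'[Z]=D[Z]$.*

In the correct trial, $d(H,H')=\Theta$ and $d(H',D[U])\le\Phi$. The next lemma is the reason why errors do not multiply. Its bounds do not involve the error $\delta$ of the cut.

**LEMMA 7.** *Let $\Phi_i$ and $\Theta_i$ refer to the two children in the correct trial. Conditioned on the cut and on $L$,*

$$\mathbb E[\Phi_1+\Phi_2]\le\Phi\qquad\text{and}\qquad\mathbb E[\Theta_1+\Theta_2]\le\Phi.$$

PROOF. If $L=0$, no marker is created, so $\Phi_1+\Phi_2\le\Phi$ and $\Theta_1=\Theta_2=0$. Otherwise, every $u\in X_1$ satisfies

$$\mathbb E\big[w(y)\,[H'_{ub}\ne D_{ub}]\big]=\sum_{v\in y}w_v[H'_{uv}\ne D_{uv}]\le\sum_{v\in X_2}w_v[H'_{uv}\ne D_{uv}]. \tag{2}$$

The symmetric inequality holds for $u\in X_2$. So the expected contribution of an ordinary index to the $\Phi_i$ of its side is at most its contribution to $\Phi$. This proves the first bound.

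Since $H'[Z]=D[Z]$, only pairs consisting of an old marker $u$ and the new marker contribute to $\Theta_i$. Multiply (2) by $w_u$ and sum over the old markers on both sides. Only ordinary indices $v$ contribute on the right, and each pair of a marker and an ordinary index occurs at most once. The sum is therefore at most $\Phi$. □

PROOF OF **Theorem 4**. Define

$$g_0=1,\qquad g_t=\Big(1+\frac1h\Big)(g_{t-1}+12\alpha+1).$$

Let the first call have depth one. We show by induction on $t$ that every call at depth $h-t$ returns a graph $B$ with

$$\mathbb E\,c(H,B)\le h\,(\Theta+g_t\Phi). \tag{3}$$

If the call ends in Step 1, then $c(H,B)\le h\,d(H,D[U])\le h(\Theta+\Phi)$. By Lemma 5, this includes the case $t=0$.

Otherwise it suffices to bound the best candidate of the correct trial. Theorem 1 gives $\mathbb E\,\delta\le4\alpha\Phi$, where we take $\alpha\ge1$. If $L\ne0$, put

$$\delta_1=w(y)\;w(x\,\triangle\,H'[X_1,b]),$$

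and define $\delta_2$ symmetrically. Given the cut and $L$, the expectation of $\delta_1$ is $d(H'[X_1,y],L[X_1,y])\le\delta$. The same bound holds for $\delta_2$.

By the triangle inequality,

$$w(y)\,c(x,x')\le h\delta_1+w(y)\,c(H'[X_1,b],x').$$

The last term is exactly the part of $c(H_1,B_1)$ that involves $b$. The remaining part of $c(H_1,B_1)$ is the cost inside $X_1$. The same holds on side 2.

Now pass from $H$ to $H'$, then replace the cross block by $L$, and finally pass to the best candidate. Lemma 6 gives

$$c(H,B)\le h\Theta+h\delta+\Big(1+\frac1h\Big)\big(h\delta_1+h\delta_2+c(H_1,B_1)+c(H_2,B_2)\big).$$

If $L=0$, this inequality holds directly with $\delta_1=\delta_2=0$. Take expectations and apply the induction hypothesis and Lemma 7:

$$\mathbb E\,c(H,B)\le h\Theta+h\Phi\Big(4\alpha+\Big(1+\frac1h\Big)(8\alpha+1+g_{t-1})\Big)\le h(\Theta+g_t\Phi).$$

This proves (3).

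Since $(1+1/h)^h<3$, we have $g_{h-1}=O(\alpha h)$. At the first call, $\Theta=0$ and $\Phi=2\,\mathrm{OPT}_1$. Hence

$$\mathbb E\,d(G,B)\le\mathbb E\,c(G,B)=O(\alpha h^2)\,\mathrm{OPT}_1=O(\log^{5/2}n)\,\mathrm{OPT}_1.\qquad\square$$

### 3.4 Hardness of Exact Solutions

A matrix is *laminar* if the supports of any two columns are nested or disjoint. Finding the fewest flips that make a matrix laminar is NP-hard [8]. That problem is a special case of ours.

**PROPOSITION 8.** *Computing $\mathrm{OPT}_1$ in (1) is NP-hard.*

PROOF. We first check that a laminar matrix has width at most one. Start with singleton trees and take the nonzero columns in order of nondecreasing support size. For each column, merge one at a time the trees that meet its support, and then attach the column. Finally merge all remaining trees. At every merged node, the columns inside have no ones outside, and the rows inside agree on all columns outside. So the rank at every node is at most one.

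Now append $m_1m_2+1$ all-one columns to $A$. A laminar correction of $A$ remains laminar, so $\mathrm{OPT}_1$ of the new matrix is at most the least number of flips for $A$. In particular it is at most $m_1m_2$, and an optimal solution leaves some appended column intact.

Suppose that two columns of this solution are neither nested nor disjoint. Then three rows show the values $10$, $11$, and $01$ on them. Together with the intact column, these indices induce a *domino*, that is, two 4-cycles sharing one edge. The domino is not distance-hereditary [5], so its width exceeds one [16]. This is a contradiction. Hence the solution is laminar, and the two optima are equal. □

## 4. HIGHER WIDTHS

For $r\ge2$, we control the width by bounding the number of markers. This follows the noise-free recursions of Robertson and Seymour [19] and of Oum and Seymour [17]. As in Reed's algorithm [18], cuts that balance the size keep the recursion shallow.

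**THEOREM 9.** *In both settings and for every $r\ge1$, a randomized algorithm with running time $2^{O(r^2)}n^{O(r)}$ returns an admissible graph $B$ and a hierarchy of depth $O(\log n)$ on which $B$ has width at most $6r$, such that*

$$\mathbb E\,d(G,B)=O(r^6\log^2n)\cdot\mathrm{OPT}_r.$$

*The block of $B$ between any two sibling nodes has rank at most $r$.*

By the last assertion, $B$ can be stored in $O(rn\log n)$ bits. The input is then described exactly by $B$ and its list of mismatches.

### 4.1 Approximation Algorithm

Several markers are now needed to represent the far side of a cut. Drawing a random basis can multiply expected weights by $r$, so we cannot redraw the markers at each level. Instead, a marker receives its weight once, when it is created. Later it may be eliminated, but only by expressing it through markers of at least the same weight.

A call receives a set $S\subseteq V$ of ordinary indices and a set $Z\subseteq V\setminus S$ of weighted markers. It returns approximations $B$ of $G[S]$ and $P$ of $G[S,Z]$. The first call has $S=V$ and $Z=\varnothing$.

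---

**Algorithm 2: Approximation of width $6r$**

**Data:** sets $S$ and $Z$, with $|Z|\le6r$

**Result:** a graph $B$ on $S$, a block $P$ on $S\times Z$, and a hierarchy on $S$

1. If $|S|\le1$, return $G[S]$, $G[S,Z]$, and the trivial hierarchy.
2. Compute a cut $(X_1,X_2)$ and a block $L$ by Theorem 1, and put $S_i=S\cap X_i$.
   - (a) If $|Z|\le5r$, use a size cut of $G[S]$, and put $Z_1=Z_2=\varnothing$.
   - (b) Otherwise, compute a marker cut for every admissible graph on $S\cup Z$ that agrees with $G$ except possibly on pairs of markers. Keep one with the least error $\delta$, and put $Z_i=Z\cap X_i$.
3. Process side 1 as follows.
   - (a) Draw a random column basis $J_1$ of $L[S_1,S_2]$. As a marker for side 1, each $j\in J_1$ receives its load as its weight. Put $Y_1=J_1\cup Z_2$.
   - (b) Choose a column basis $K_1$ of $L[S_1,Y_1]$ greedily, in order of nonincreasing marker weight. Write $L[S_1,Y_1]=L[S_1,K_1]R_1$.
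   - (c) Recurse on $S_1$ with markers $(Z\setminus Z_2)\cup K_1$, obtaining $B_1$ and $P_1$.
   - (d) Put $Q_1=P_1[S_1,K_1]R_1$ and $L_1=Q_1[S_1,J_1]\,T_{J_1}$.
   - (e) Set $B[S_1]=B_1$. Copy $P[S_1,Z_2]$ from $Q_1$ and $P[S_1,Z\setminus Z_2]$ from $P_1$.
4. Process side 2 in the same way, using $L^T$. Transpose the block obtained in its step (d), so that $L_2$ is also indexed by $S_1\times S_2$.
5. Let $B[S_1,S_2]$ be the block given by Lemma 3 for $M=L_2$ and $M'=L_1$, with unit weights. Join the two hierarchies under a new root, omitting an empty side.

---

Random bases and the block in Step 5 are computed by enumerating all bases. The greedy choice in Step 3(b) ensures that

$$R_1(j,z)\ne0\quad\Longrightarrow\quad w_j\ge w_z. \tag{4}$$

### 4.2 Feasibility and Running Time

**LEMMA 10.** *Every call has at most $6r$ markers, and every path in the recursion has at most $h$ calls. At every node $X$ of the hierarchy returned by a call, the matrix*

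$$\big[\,B[X,S\setminus X]\ \big|\ P[X,Z]\,\big] \tag{5}$$

*has rank at most $6r$.*

PROOF. After a size cut, a child has at most $5r+r$ markers. After a marker cut, it has at most $4r+r$. Thus every marker cut directly follows a size cut. A size cut gives $|S_i|\le(1-\beta)|S|$, so the depth bound follows as in Lemma 5.

For $X=S$, the matrix (5) has at most $6r$ columns. Now let $X$ be a node of the hierarchy on $S_1$. Every column of $P[S_1,Z]$ lies in the column space of $P_1$. So does every column of $L_1$, and hence every column of $B[S_1,S_2]$, by Lemma 3. The columns of (5) are therefore spanned by those of the corresponding matrix for the child, and induction applies.

Lemma 3 also places the rows of $B[S_1,S_2]$ in the row space of $L_2$. This gives the same conclusion on side 2. □

### 4.3 Analysis of Solution Quality

Counting all marker errors in a row would lose a factor of order $r$ at each elimination. We count only the heaviest one.

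**DEFINITION 2.** *For a call and an index $u\in S$, let $m(u)$ be the largest weight of a marker $z$ with $P_{uz}\ne G_{uz}$, or zero if there is none. Put $\mu=\sum_{u\in S}m(u)$. Let $m_i$ and $\mu_i$ be these quantities for the children. For $u\in S_1$, put*

$$\eta(u)=\sum_{z\in Y_1}w_z\,[L_{uz}\ne G_{uz}],$$

*using marker weights. Define $\eta(u)$ symmetrically on $S_2$, and put $\eta=\sum_{u\in S}\eta(u)$.*

**LEMMA 11.** *The following hold for every call that makes a cut.*

*(a) After a size cut, $\mu\le\mu_1+\mu_2$. After a marker cut, $\mu\le\mu_1+\mu_2+\eta$.*

*(b) With unit weights, $d(B[S_1,S_2],G[S_1,S_2])\le\delta+r(r+1)(\mu_1+\mu_2+\eta)$.*

PROOF. We first show that, for $u\in S_1$ and $z\in Y_1$,

$$Q_1(u,z)\ne L_{uz}\quad\Longrightarrow\quad w_z\le m_1(u)+\eta(u). \tag{6}$$

We have $Q_1-L[S_1,Y_1]=(P_1[S_1,K_1]-L[S_1,K_1])R_1$. So by (4) there is some $j\in K_1$ with $w_j\ge w_z$ and $P_1(u,j)\ne L_{uj}$. One of these two entries differs from $G_{uj}$. Hence $w_j\le m_1(u)$ or $w_j\le\eta(u)$, which proves (6).

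For (a), suppose that $u\in S_1$ and $P_{uz}\ne G_{uz}$. If $z\notin Z_2$, then $w_z\le m_1(u)$. This is the only case after a size cut. If $z\in Z_2$, then either $L_{uz}\ne G_{uz}$ or (6) applies. Both give $w_z\le m_1(u)+\eta(u)$. Summing over the indices of both sides proves (a).

For (b), write $L_0=L[S_1,S_2]$. Then

$$L_1-L_0=(Q_1[S_1,J_1]-L[S_1,J_1])\,T_{J_1}.$$

A nonzero entry $(u,j)$ of the first factor affects at most $w_j$ entries of the product, because $w_j$ is the load of $j$. Each row has at most $r$ such entries. By (6) and its counterpart on side 2,

$$d(L_1,L_0)+d(L_2,L_0)\le r(\mu_1+\mu_2+\eta).$$

Lemma 3 now gives

$$d(B[S_1,S_2],L_0)\le r\,d(L_1,L_2)+d(L_2,L_0)\le(r+1)\big(d(L_1,L_0)+d(L_2,L_0)\big).$$

Finally, $d(L_0,G[S_1,S_2])\le\delta$. □

Let $\Delta_s$ be the sum of $\delta$ over all calls that make a size cut. Let $\Delta_m$ be the corresponding sum for marker cuts.

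**LEMMA 12.** *We have*

$$\mathbb E\,\Delta_s\le h\alpha(r+1)^2\,\mathrm{OPT}_r\qquad\text{and}\qquad\mathbb E\,\Delta_m\le2hr(r+1)^2\,\mathrm{OPT}_r.$$

PROOF. Fix an optimal solution $D$. Let $e(S)$ count the pairs inside $S$ on which $G$ and $D$ differ. Let $e(S_1,S_2)$ count those between $S_1$ and $S_2$.

By Theorem 1, a size cut has expected error at most $\alpha(r+1)^2e(S)$. The sets $S$ at one depth are disjoint, so their values $e(S)$ sum to at most $\mathrm{OPT}_r$. This proves the first bound.

For the second, assign to each call the potential

$$\Psi=2r\,e(S)+d(G[S,Z],D[S,Z]).$$

One of the graphs tried in Step 2(b) agrees with $D$ on all pairs of markers. Its distance from $D[S\cup Z]$ is at most $\Psi$. A marker cut therefore has $\delta\le(r+1)^2\Psi$.

The markers of child $i$ lie in $Z\cup J_i$, and old markers keep their weights. By Lemma 2, the markers in $J_i$ contribute at most $r\,e(S_1,S_2)$ to the potential $\Psi_i$ of that child, in expectation. Conditioned on the cut and on $L$, we obtain

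$$\mathbb E[\Psi_1+\Psi_2]\le2r\big(e(S_1)+e(S_2)+e(S_1,S_2)\big)+d(G[S,Z],D[S,Z])=\Psi.$$

The first call has $\Psi=2r\,\mathrm{OPT}_r$. So the expected total potential at every depth is at most $2r\,\mathrm{OPT}_r$, and the second bound follows. □

PROOF OF **Theorem 9**. Lemma 10, applied to the first call, gives the width and the depth. There are at most $2^h=n^{O(1)}$ calls, each taking time $2^{O(r^2)}n^{O(r)}$. The block in Step 5 has rank at most $r$. All blocks are admissible, because they arise from admissible blocks by multiplication with coefficient matrices of bases of admissible blocks.

It remains to bound the error. Conditioned on the cut and on $L$, Lemma 2 gives

$$\mathbb E\,\eta\le2r\delta. \tag{7}$$

Indeed, a mismatch between two ordinary indices receives expected weight at most $r$ from each side. A mismatch between an ordinary index and an old marker is counted once, with the same weight as in $\delta$.

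Calls that end in Step 1 have $\mu=0$. By Lemma 11(a), the value $\mu$ of any call is at most the sum of $\eta$ over the marker cuts in its recursion subtree. Each call lies in at most $h$ such subtrees. By (7),

$$\mathbb E\sum_{\text{calls}}\mu\le2rh\,\mathbb E\,\Delta_m.$$

Every pair of indices is separated, as a pair of ordinary indices, in exactly one call. Step 5 of that call determines its entry of $B$. Summing Lemma 11(b) over all calls gives

$$\mathbb E\,d(G,B)\le\big(1+2r^2(r+1)\big)\,\mathbb E[\Delta_s+\Delta_m]+2r^2(r+1)h\,\mathbb E\,\Delta_m.$$

By Lemma 12, the right side is $O(r^5h\alpha+r^6h^2)\,\mathrm{OPT}_r=O(r^6\log^2n)\,\mathrm{OPT}_r$. □

## 5. CONCLUSION

We have shown that cut computations can control the error of a whole hierarchy of discrete patterns, with an unknown tree and no assumption on the noise. For width one, the algorithm keeps the width and has expected ratio $O(\log^{5/2}n)$. For width $r$, it returns width at most $6r$ and has expected ratio $O(r^6\log^2n)$. By Markov's inequality, the best of $k$ independent runs is within twice the stated bound with probability at least $1-2^{-k}$.

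The results are theoretical, and the polynomial bound in Lemma 5 has a large degree. We do not know whether a constant ratio is possible for width one. We also do not know whether the increase in width can be avoided for fixed $r\ge2$.

## 6. REFERENCES

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[2] A. Agrawal, D. Lokshtanov, P. Misra, S. Saurabh, and M. Zehavi. Polylogarithmic approximation algorithms for weighted-$\mathcal F$-deletion problems. *ACM Trans. Algorithms*, 16(4), 2020.

[3] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. Quasi-optimal hierarchically semi-separable matrix approximation. Preprint, 2025.

[4] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

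[5] H.-J. Bandelt and H. M. Mulder. Distance-hereditary graphs. *J. Combin. Theory Ser. B*, 41(2):182–208, 1986.

[6] N. Bansal, D. Reichman, and S. W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. In *SODA*, 2017.

[7] K. Bringmann, P. Kolev, and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In *NIPS*, 2017.

[8] D. Chen, O. Eulenstein, D. Fernández-Baca, and M. Sanderson. Minimum-flip supertrees: Complexity and algorithms. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 3(2):165–173, 2006.

[9] W. H. Cunningham. Decomposition of directed graphs. *SIAM J. Algebraic Discrete Methods*, 3(2):214–228, 1982.

[10] C. Dan, K. A. Hansen, H. Jiang, L. Wang, and Y. Zhou. Low rank approximation of binary matrices: Column subset selection and generalizations. In *MFCS*, 2018.

[11] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

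[12] F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms*, 16(1), 2020.

[13] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 43(4), 2018.

[14] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261:1–21, 1997.

[15] M. Koyutürk and A. Grama. PROXIMUS: A framework for analyzing very high dimensional discrete-attributed datasets. In *KDD*, 2003.

[16] S. Oum. Rank-width and vertex-minors. *J. Combin. Theory Ser. B*, 95(1):79–100, 2005.

[17] S. Oum and P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B*, 96(4):514–528, 2006.

[18] B. A. Reed. Finding approximate separators and computing tree width quickly. In *STOC*, 1992.

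[19] N. Robertson and P. D. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Combin. Theory Ser. B*, 63(1):65–110, 1995.

[20] B.-H. Shen, S. Ji, and J. Ye. Mining discrete patterns via binary matrix factorization. In *KDD*, 2009.
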